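\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{assumption}[1]{\par\medskip\noindent\textbf{Assumption #1.}\ \itshape}{\par\medskip}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bo}{\beta^{o*}}
\newcommand{\mle}{\widehat\beta^{\mathrm{mle}}}
\newcommand{\kmle}{\widehat\beta^{\mathrm{k,mle}}}
\newcommand{\kal}{\widehat\beta^{\mathrm{k,al}}}
\newcommand{\tal}{\widehat\beta^{\mathrm{tal}}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Selecting predictors of tail risk: A short proof of the oracle property for $L_1$-regularized extreme value regression with unit-root predictors}
\author{Claude}
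\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the oracle property of the two-step adaptive $L_1$-regularized estimator that Hambuckers, Sun and Trapin proposed for generalized Pareto regression with stationary and local unit-root predictors. The misspecified first step is settled by one inequality, in which a factor of the adaptive weights cancels. One concavity argument gives the rate of both the maximum likelihood estimator and the second step. The proof needs no rate of convergence in the first step, no argmin theorem, and no formula for the score or the Hessian. The printed assumptions need some repair. We take them as the original proof uses them, including two non-degeneracy conditions that it leaves implicit.
\end{abstract}

\section{Introduction}

Extreme value regression relates the size of large financial losses to observed market conditions. Candidate predictors are numerous, which has led to regularized estimation \citep{HGK}, and at high frequency they are also persistent. \citet{HST}, henceforth HST, address both features with a two-step adaptive $L_1$-regularized maximum likelihood estimator (ALMLE). Its first step screens the predictors of the shape of a generalized Pareto distribution (GPD), holding the scale constant. Its second step fits shape and scale together. Their main result, Theorem~4, is the oracle property: the ALMLE finds the active predictors, and has the limiting distribution of the maximum likelihood estimator (MLE) that uses only those predictors.

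Results of this kind go back to \citet{FL} and \citet{Zou}. For linear models with persistent regressors, see \citet{Kock}, \citet{LSG}, \citet{RS} and \citet{CLMS}. \citet{KY} treat penalized quasi-likelihoods with random limiting information, using a large deviation inequality and weak convergence of random fields. These results do not cover screening with a misspecified GPD likelihood, and the only proof of the theorem known to us is that of HST. It computes the score and the Hessian, and proves the consistency and the limit law of the MLE separately. It then studies a rescaled penalized criterion for each step, in the manner of \citet{KF} and \citet{Zou}. The first step alone involves three orders of magnitude for the penalty, five regimes for the criterion, and a $\sqrt T$ rate for the misspecified MLE.

Three observations remove most of this work. (i) The first-step penalty, evaluated at the misspecified MLE, does not depend on the size of that estimator and is $o_p(T)$. The first step is therefore a near-maximizer of the restricted likelihood, which is enough for screening. (ii) The MLE and the second step satisfy the same likelihood inequality, and by concavity this inequality implies $\sqrt T$-consistency. The first-order conditions then give both selection and the limit law. (iii) The nonlinear term of the GPD log-density bounds its own derivatives. This controls the Hessian without computing it, using only second moments of the predictors.

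Each observation has a precedent. The cancellation in (i) is built into the garrote of \citet{Breiman}. The closest result is Lemma~1 of \citet{AS}, which bounds the distance between the adaptive LASSO and its least squares pilot. In (ii) we use the convexity argument of \citet[Lemma~2]{HP}, and we use first-order conditions as \citet{FL} and \citet{Zou} do. Inequalities like those in (iii) were exploited for logistic regression by \citet{Bach}. Our contribution is to show that these devices suffice for the two-step GPD estimator. No result of these papers, or of HST, is invoked in the proof.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:mle} treats the MLE and explains where our assumptions differ from the printed ones. Section~\ref{sec:almle} states the oracle property, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Extreme value regression}\label{sec:model}

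Let $l_t$ be a loss, $u_t$ a threshold and $y_t=\max(l_t-u_t,0)$ the excess, for $t=1,\dots,T$. Let $z_t\in\mathbb R^p$ be a vector of predictors, with $p$ fixed.

\begin{assumption}{M.1}
The information set $\cF_t$ is generated by $\{l_s,z_s:s\le t\}$.
\end{assumption}

The last $p-p_0$ predictors have a unit root and are rescaled:
\[
z_t^*=\bigl(z_{1,t},\dots,z_{p_0,t},\,z_{p_0+1,t}/\sqrt T,\dots,z_{p,t}/\sqrt T\bigr)'.
\]
For $\beta=(\beta_{1,0},\dots,\beta_{1,p},\beta_{2,0},\dots,\beta_{2,p+1})'$, the shape $k_t(\beta)\in(0,\frac12)$ and the scale $\sigma_t(\beta)>0$ are given by
\begin{align}
\eta_t:=\log\frac{k_t}{0.5-k_t}&=\beta_{1,0}+\sum_{j=1}^p\beta_{1,j}z^*_{j,t-1},\label{eq:shape}\\
s_t:=\log\sigma_t&=\beta_{2,0}+\sum_{j=1}^p\beta_{2,j}z^*_{j,t-1}+\beta_{2,p+1}s_{t-1}.\label{eq:scale}
\end{align}
HST do not specify the initial values $z_0$ and $s_0$. They may be constants, or square-integrable $\cF_0$-measurable variables not depending on $\beta$ or $T$.

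We write $\norm{\cdot}$ for the Euclidean or operator norm, $\Rightarrow$ for convergence in distribution, and w.p.a.1 for ``with probability approaching one''.

\section{Maximum likelihood estimation}\label{sec:mle}

\subsection{Maximum likelihood estimator}

We keep the labels that HST give to their assumptions, and omit the parts that we do not need.

\begin{assumption}{M.2}
Given $\cF_{t-1}$ and $y_t>0$, the excess $y_t$ has distribution function $1-(1+k_ty/\sigma_t)^{-1/k_t}$, with $k_t$ and $\sigma_t$ evaluated at the true coefficient vector $\bo$.
\end{assumption}

\begin{assumption}{M.3}
We have $z_{j,t}=\epsilon_{j,t}$ for $j\le p_0$ and $z_{j,t}=z_{j,t-1}+\epsilon_{j,t}$ for $j>p_0$, where $\epsilon_t=(\epsilon_{1,t},\dots,\epsilon_{p,t})'$ is stationary.
\end{assumption}

The log-likelihood is
\begin{equation}\label{eq:lik}
\LL(\beta)=-\sum_{t:\,y_t>0}\bigl(s_t(\beta)+G_t(\beta)\bigr),\qquad
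G_t=\Bigl(1+\frac1{k_t}\Bigr)\log\Bigl(1+\frac{k_ty_t}{\sigma_t}\Bigr).
\end{equation}
The MLE $\mle$ maximizes $\LL$ over the coefficient space $\Theta$. The restricted MLE $\kmle$ maximizes $\LL$ over the constant-scale model
\[
\Theta_k=\{\beta\in\Theta:\beta_{2,1}=\dots=\beta_{2,p+1}=0\},
\]
which need not contain $\bo$. Here and below, any measurable choice of maximizer is allowed.

\subsection{Asymptotic properties of the MLE}

Put $S_T=T^{-1/2}\nabla\LL(\bo)$, $J_T(\beta)=-T^{-1}\nabla^2\LL(\beta)$ and $J_T=J_T(\bo)$.

\begin{assumption}{M.4}
The vector $\bo$ does not depend on $T$. Thus the unscaled unit-root predictors have coefficients of order $T^{-1/2}$.
\end{assumption}

\begin{assumption}{M.5}
The $\epsilon_t$ are i.i.d.\ with mean zero and finite covariance matrix.
\end{assumption}

\begin{assumption}{M.6}
The set $\Theta\subset\mathbb R^{2p+2}\times(-1,1)$ is compact and convex, $\bo$ is an interior point, and $\Theta_k\ne\emptyset$. Moreover:
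\begin{itemize}
\item[(1)] $\LL$ is concave on $\Theta$ w.p.a.1;
\item[(2)] the maximum over $\Theta_k$ is well separated: every random $b_T\in\Theta_k$ with $\LL(b_T)\ge\LL(\kmle)-o_p(T)$ satisfies $b_T-\kmle=o_p(1)$.
\end{itemize}
\end{assumption}

\begin{assumption}{M.7}
$S_T\Rightarrow S_\psi$.
\end{assumption}

\begin{assumption}{M.8}
(1) Jointly with M.7, $J_T\Rightarrow\Omega_H$, where $\Omega_H$ is almost surely invertible. (2) The limit is non-degenerate: $P\{(\Omega_H^{-1}S_\psi)_{1,i}=0\}=0$ whenever $i\ge1$ and $\bo_{1,i}=0$.
\end{assumption}

\paragraph{Remark.}
In HST, M.6 asks that $\nabla^2\LL$ be positive definite on $\Theta$ almost surely. This cannot be used verbatim. Since $\LL$ is concave in $\beta_{2,0}$, the sign must be reversed, and we reverse it in M.8 too. The Hessian also vanishes on samples without exceedances, which have positive probability for every $T$ when the conditional exceedance probabilities are below one. Definiteness must therefore be meant asymptotically. A natural asymptotic form is that $m_T=\inf_\Theta\lambda_{\min}(J_T(\beta))$ is positive and bounded away from zero in probability. This implies (1). It also implies (2), because $\nabla\LL(\kmle)'(b-\kmle)\le0$ for $b\in\Theta_k$, so that Taylor's formula gives
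\[
\LL(\kmle)-\LL(b)\ge\tfrac12Tm_T\norm{b-\kmle}^2 .
\]
We assume only (1) and (2). Well separation is the usual condition for the consistency of an M-estimator \citep[Theorem~5.7]{vdV}.

Conditions M.6(2) and M.8(2) are not spelled out by HST, but their proof of Theorem~4 relies on both. Its five-case display excludes distant first-step minimizers by taking the likelihood loss at a fixed distance to be of exact order $T$, which is M.6(2). Its three-case display takes $1/\mle_{1,i}=O_p(\sqrt T)$ for inactive predictors, which is equivalent to M.8(2) by Theorem~\ref{thm:mle} below. HST assume a ``non-degenerate'' limit in M.7, and M.8(2) is the meaning we give to that word. It holds whenever $S_\psi$ has a density given $\Omega_H$. Their proofs also use convexity of $\Theta$ (in the mean value theorem), the interior position of $\bo$, and joint convergence, without which the law of $\Omega_H^{-1}S_\psi$ is not determined.

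\begin{theorem}[MLE asymptotics; Theorem~2 of HST]\label{thm:mle}
Under Assumptions M.1 to M.8, $\sqrt T(\mle-\bo)\Rightarrow\Omega_H^{-1}S_\psi$. Conditions M.6(2) and M.8(2) are not needed for this.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mle}.
\end{proof}

\section{Adaptive $L_1$-regularized maximum likelihood estimation}\label{sec:almle}

Call every coefficient other than the intercepts $\beta_{1,0}$ and $\beta_{2,0}$ a slope. Let $\cA$ index the nonzero slopes of $\bo$, let $\cA^c$ index its zero slopes, and let $\cB$ consist of $\cA$ and the two intercepts. The oracle likelihood is the restriction of $\LL$ to $\{\beta_{\cA^c}=0\}$. Its limiting score and information are therefore the subvector $S_{\psi,\cB}$ and the principal submatrix $\Omega_{H,\cB}$.

\subsection{Two-step ALMLE}

Given tuning parameters $\lambda_{k,T},\lambda_{\sigma,T}>0$, set $\pen(\beta)=\sum_a\omega_a|\beta_a|$. The intercepts have $\omega_a=0$, and the slopes have
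\begin{equation}\label{eq:weights}
\omega_{1,i}=\frac{\lambda_{k,T}}{|\kmle_{1,i}|\,|\mle_{1,i}|},\qquad
\omega_{2,j}=\frac{\lambda_{\sigma,T}}{|\mle_{2,j}|}.
\end{equation}
These are the penalties of HST, with the absolute values restored. We use the conventions $1/0=\infty$ and $\infty\cdot0=0$.

\begin{description}
\item[Step 1:] $\kal$ maximizes $\LL-\pen$ over $\Theta_k$.
\item[Step 2:] $\tal$ maximizes $\LL-\pen$ over
\[
\widehat\Theta=\{\beta\in\Theta:\ \beta_{1,i}=0\text{ for every }i\ge1\text{ with }\kal_{1,i}=0\}.
\]
\end{description}
Let $\cA_T^{\mathrm{tal}}$ index the nonzero slopes of $\tal$.

\begin{assumption}{L1}
Both tuning parameters satisfy $\lambda\to\infty$ and $\lambda/\sqrt T\to0$ in probability.
\end{assumption}

\begin{assumption}{L2}
For $i=1,\dots,p$, the estimator $\kmle_{1,i}$ converges in probability to a constant $\beta^{k,o}_{1,i}$, which is nonzero when $(1,i)\in\cA$.
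\end{assumption}

\paragraph{Remark.}
Assumption L1 covers the orders $T^{1/2-\gamma_1}$ and $T^{1/2-\gamma_2}$ of HST, for all $\gamma_1,\gamma_2\in(0,\frac12)$. Their $O(\cdot)$ has to denote an exact order, since an upper bound alone would allow a negligible penalty. The tuning parameters may depend on the data, for instance through an information criterion. As in the original proof, L1 is an assumption on the values actually used.

\begin{theorem}[Oracle property of $\tal$; Theorem~4 of HST]\label{thm:oracle}
Let Assumptions M.1 to M.8, L1 and L2 hold.
\begin{itemize}
\item[(a)] Model selection consistency: $P\{\cA_T^{\mathrm{tal}}=\cA\}\to1$.
\item[(b)] Limiting distribution: $\sqrt T(\tal_{\cA^c}-\bo_{\cA^c})=0$ w.p.a.1, and
\[
\sqrt T\bigl(\tal_{\cB}-\bo_{\cB}\bigr)\Rightarrow\Omega_{H,\cB}^{-1}\,S_{\psi,\cB}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:almle}.
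\end{proof}

\paragraph{Remark.}
Conditions M.6(2) and M.8(2) serve only to show that Step~1 keeps the active shape predictors w.p.a.1. Without them, the proof shows that the oracle property holds if and only if Step~1 does so. We have not derived the two conditions from the other assumptions, and we do not claim the theorem without them.

For a general criterion, definiteness at each $T$ cannot replace M.6(2). Take a shape slope $x$ and a scale slope $w$ in $[-1,3]$, and let
\[
-\LL(x,w)=T\Bigl(\frac{w^2}{1-(x-1)^2/9}-2w\Bigr)+(x-1)^2 .
\]
This function has a positive definite Hessian everywhere. It is minimized at $(1,1)$, where $J_T\to\operatorname{diag}(2/9,2)$, and its minimizer on $\{w=0\}$ is $x=1$. Yet Step~1 minimizes $(x-1)^2+\lambda_{k,T}|x|$, and so discards $x$ once $\lambda_{k,T}\ge2$. The example is not a GPD likelihood. It shows that an argument resting on definiteness, an invertible limit and L2 also needs separation.

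\section{Conclusion}\label{sec:conclusion}

The oracle property of the two-step ALMLE requires no local asymptotic theory for the misspecified first step. The product weights make that step lose only $o_p(T)$ in log-likelihood, so it keeps the active predictors. The second step is then handled by the same inequality as the MLE. Beyond the assumed limits of the score and the Hessian, the unit roots enter only through a second-moment bound and a maximal inequality.

\appendix
\section{Proofs}

Sections~\ref{app:hessian} and~\ref{app:mle} assume M.1 to M.8, except for M.6(2) and M.8(2). The letter $C$ denotes constants that depend only on $p$ and $\Theta$.

\subsection{MLE - Hessian matrix of the log-likelihood}\label{app:hessian}

\begin{proposition}\label{prop:hessian}
For every $M>0$,
\[
\Delta_T(M):=\sup\bigl\{\norm{J_T(\beta)-J_T}:\ \beta\in\Theta,\ \norm{\beta-\bo}\le M/\sqrt T\bigr\}=o_p(1).
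\]
\end{proposition}

\begin{proof}
Fix $r$ with $\max_\Theta|\beta_{2,p+1}|<r<1$, and define the $\cF_{t-1}$-measurable variable
\[
\zeta_t=1+|s_0|+\sum_{i=0}^{t-1}r^i\norm{z^*_{t-1-i}}.
\]
Iterating \eqref{eq:scale} gives $s_t=\beta_{2,p+1}^ts_0+\sum_{i<t}\beta_{2,p+1}^i\bigl(\beta_{2,0}+\sum_{j=1}^p\beta_{2,j}z^*_{j,t-1-i}\bigr)$. Hence the derivatives of $s_t$ of orders one to three are bounded on $\Theta$ by $C\zeta_t$. By \eqref{eq:shape}, so are those of $\eta_t$.

By M.3 and M.5, $E\norm{z_t^*}^2$ is bounded uniformly in $t\le T$, and therefore so is $E\zeta_t^2$. Also $\max_{t\le T}\zeta_t=o_p(\sqrt T)$. Indeed, for $j\le p_0$ the union bound applies, since $TP\{z_{j,1}^2>\varepsilon T\}\to0$ for each $\varepsilon>0$. For $j>p_0$, Kolmogorov's inequality gives $\max_{t\le T}|z^*_{j,t}|=O_p(1)$.

Let $h(v)=\log(1+e^v)$. From $h'=1-e^{-h}$ and $h''=h'(1-h')$ we get $|h'''|\le h''\le h'\le\min(1,h)$. For $y_t>0$,
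\[
G_t=(3+2e^{-\eta_t})\;h\bigl(\log(y_t/2)-h(-\eta_t)-s_t\bigr).
\]
By the chain rule, the derivatives of order $m\le3$ of either factor are at most $C\zeta_t^m$ times that factor. The product rule then gives, on $\Theta$,
\begin{equation}\label{eq:self}
\norm{\nabla^mG_t}\le C\zeta_t^m\,G_t,\qquad m=1,2,3.
\end{equation}
Put $\delta_T=M\max_{t\le T}\zeta_t/\sqrt T=o_p(1)$. The case $m=1$ bounds $\nabla\log G_t$, so $G_t(\beta)\le e^{C\delta_T}G_t(\bo)$ when $\norm{\beta-\bo}\le M/\sqrt T$. The case $m=3$ and the mean value inequality, applied to \eqref{eq:lik}, now give
\[
\Delta_T(M)\le C\delta_Te^{C\delta_T}\cdot\frac1T\sum_{t=1}^T\zeta_t^2\bigl(1+G_t(\bo)\bigr).
\]
By M.2, given $\cF_{t-1}$ and $y_t>0$, the variable $G_t(\bo)$ is exponential with mean $1+k_t\le3/2$. It vanishes when $y_t=0$. The last average thus has bounded expectation, and the claim follows.
\end{proof}

\subsection{MLE - Proofs}\label{app:mle}

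By M.6(1), $J_T$ is positive semidefinite w.p.a.1. Its limit $\Omega_H$ is invertible, and hence almost surely positive definite.

\begin{proposition}\label{prop:rate}
Let $b=\bo+\nu/\sqrt T$ be a random point of $\Theta$ such that, w.p.a.1,
\begin{equation}\label{eq:basic}
\LL(b)\ge\LL(\bo)-\norm{\nu}.
\end{equation}
Then $\nu=O_p(1)$, so that $b$ is interior to $\Theta$ w.p.a.1, and
\begin{equation}\label{eq:score}
T^{-1/2}\nabla\LL(b)=S_T-J_T\nu+o_p(1).
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\LL$ is concave, \eqref{eq:basic} holds and $\norm{\nu}>M$. By concavity, \eqref{eq:basic} remains true with $v=M\nu/\norm{\nu}$ in place of $\nu$. Taylor's formula then gives
\[
-M\le\LL(\bo+v/\sqrt T)-\LL(\bo)\le M\norm{S_T}-\tfrac12M^2\bigl(\lambda_{\min}(J_T)-\Delta_T(M)\bigr).
\]
By Proposition~\ref{prop:hessian} and the portmanteau theorem,
\[
\limsup_{T\to\infty}P\{\norm{\nu}>M\}\le P\bigl\{\lambda_{\min}(\Omega_H)\le2(1+\norm{S_\psi})/M\bigr\}.
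\]
The right side tends to zero as $M\to\infty$, so $\nu=O_p(1)$. On $\{\norm{\nu}\le M\}$ the remainder in \eqref{eq:score} has norm at most $M\Delta_T(M)=o_p(1)$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:mle}}
\begin{proof}
The MLE satisfies \eqref{eq:basic}. It is therefore interior w.p.a.1, and then its score vanishes. So \eqref{eq:score} reads $J_T\sqrt T(\mle-\bo)=S_T+o_p(1)$, and the continuous mapping theorem concludes.
\end{proof}

\subsection{ALMLE - Proofs}\label{app:almle}

\subsubsection*{Proof of Theorem~\ref{thm:oracle}}
\begin{proof}
By Theorem~\ref{thm:mle} and L2, the denominators in \eqref{eq:weights} have positive limits on $\cA$. On $\cA^c$ they are $O_p(T^{-1/2})$, by Theorem~\ref{thm:mle} and because $\Theta$ is bounded. Hence L1 gives
\begin{equation}\label{eq:orders}
\omega_a/\sqrt T\xrightarrow{\,p\,}0\quad(a\in\cB),\qquad
\omega_a/\sqrt T\xrightarrow{\,p\,}\infty\quad(a\in\cA^c).
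\end{equation}

\emph{Step 1.} By Theorem~\ref{thm:mle} and M.8(2), $1/|\mle_{1,i}|=O_p(\sqrt T)$ for every $i\ge1$. Compare the first-step criterion at $\kal$ and at $\kmle$. The factor $|\kmle_{1,i}|$ cancels from $\pen(\kmle)$, so
\[
\LL(\kmle)-\LL(\kal)\le\pen(\kmle)\le\lambda_{k,T}\sum_{i=1}^p\frac1{|\mle_{1,i}|}=o_p(T).
\]
By M.6(2) and L2, $\kal_{1,i}$ converges in probability to $\beta^{k,o}_{1,i}$, which is nonzero for $(1,i)\in\cA$. Thus $\bo\in\widehat\Theta$ w.p.a.1.

\emph{Step 2.} Put $\nu=\sqrt T(\tal-\bo)$ and compare the second-step criterion at $\tal$ and at $\bo$. By \eqref{eq:orders}, w.p.a.1,
\[
\LL(\tal)-\LL(\bo)\ge\pen(\tal)-\pen(\bo)\ge-\sum_{a\in\cA}\frac{\omega_a}{\sqrt T}\,|\nu_a|\ge-\norm{\nu}.
\]
So Proposition~\ref{prop:rate} applies to $\tal$. In particular, w.p.a.1, $\tal$ is interior to $\Theta$, its penalty is finite, and $\tal_a\ne0$ for all $a\in\cA$.

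On this event, let $a$ be an intercept or an index with $\tal_a\neq0$. The coordinate $a$ can be moved in both directions within $\widehat\Theta$, and the penalty is differentiable in it. The first-order condition gives
\begin{equation}\label{eq:foc}
T^{-1/2}\,\bigl|\partial_a\LL(\tal)\bigr|=\omega_a/\sqrt T .
\end{equation}
By \eqref{eq:score}, the left side is $O_p(1)$ for every $a$. For $a\in\cA^c$ the right side diverges, so $\tal_a=0$ w.p.a.1. This proves (a) and the first claim of (b).

For $a\in\cB$, equation \eqref{eq:foc} holds w.p.a.1 and its right side is $o_p(1)$. Since $\nu_{\cA^c}=0$ w.p.a.1, the rows of \eqref{eq:score} indexed by $\cB$ give
\[
J_{T,\cB}\,\nu_{\cB}=S_{T,\cB}+o_p(1).
\]
The matrix $\Omega_{H,\cB}$ is almost surely invertible, being a principal submatrix of a positive definite matrix. The continuous mapping theorem yields $\nu_\cB\Rightarrow\Omega_{H,\cB}^{-1}S_{\psi,\cB}$.
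\end{proof}

\end{document}
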